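# On the Worst-Case Step Length of the EM-ML Algorithm for PET Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM-ML algorithm for PET reconstruction takes steps whose squared $\ell^1$ length is known to be $o(k^{-1})$ on each problem. This paper determines how long the $k$th step can be. Consider all problems with $B\ge2$ pixels whose initial estimate is within Kullback discrimination $R\ge1$ of a maximizer, and let $N=k/R\ge3$. We show that the supremum of the squared length of step $k$ is, up to absolute constants,

$$\frac{N^{-1-1/(2B-3)}}{\min(B,\log N)^2}.$$

For fixed $R$, the worst step thus has order $k^{-1},k^{-2/3},k^{-3/5},\ldots$ for $B=2,3,4,\ldots$, and order $1/(\sqrt k\log k)$ if $B$ is unrestricted. The extremal problems depend on $k$ and have consistent data. With one additional pixel, each of the power-law lower bounds also holds from the uniform initial estimate, at some iteration $i\ge k$.

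**Keywords:** positron emission tomography, expectation-maximization, asymptotic regularity, worst-case analysis

## I. The EM-ML Iteration and Its Steps

Let $p_{bd}\ge0$ be the probability that an emission in pixel $b$ is recorded in tube $d$, and let $n_d^*\ge0$ be the counts, normalized so that $\sum_dp_{bd}=1$ and $\sum_dn_d^*=1$. For a vector $x$ indexed by pixels, write $x_d^*=\sum_bx_bp_{bd}$. On probability vectors the log-likelihood is $\ell(\lambda)=\sum_dn_d^*\log\lambda_d^*$ up to a constant, and the EM-ML algorithm [1, 2] is

$$\lambda_b^{k+1}=\lambda_b^kg_b^k,\qquad g_b^k=g_b(\lambda^k),\qquad g_b(x)=\sum_dp_{bd}\frac{n_d^*}{x_d^*}.$$

Terms with $n_d^*=0$ are omitted. A *problem* consists of a finite matrix $p$, data $n^*$, and a positive probability vector $\lambda^0$. We assume that each tube with counts sees some pixel and that each pixel is seen by some tube with counts. All iterates are then positive probability vectors. The data are *consistent* if a maximizer $\widehat\lambda$ has $\widehat\lambda^*=n^*$.

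Write $\mathcal D(x,y)=\sum x_b\log(x_b/y_b)$ and

$$v^k=\lambda^{k+1}-\lambda^k,\qquad \Delta_k=\ell(\lambda^{k+1})-\ell(\lambda^k),\qquad \Gamma_k=\ell(\widehat\lambda)-\ell(\lambda^k).$$

The following inequalities hold for arbitrary data and every maximizer [3, 4, 5] (see [6, Lemma 2 and Eq. (18)]):

$$\Delta_k\ge\mathcal D(\lambda^{k+1},\lambda^k),\qquad \mathcal D(\widehat\lambda,\lambda^k)-\mathcal D(\widehat\lambda,\lambda^{k+1})\ge\Gamma_k.\tag{1}$$

Hence $\mathcal D(\widehat\lambda,\lambda^0)\le R$ implies

$$\mathcal D(\widehat\lambda,\lambda^k)\le R,\qquad\sum_k\Gamma_k\le R,\qquad\Gamma_k\le\frac R{k+1}.\tag{2}$$

Gregor, Olesen, and Thomason [7] showed, for consistent data, that $\Gamma_k$, $\mathcal D(\lambda^{k+1},\lambda^k)$, and $\|v^k\|_1^2$ are all $o(k^{-1})$. The last of these comes from Pinsker's inequality, which with (1) and (2) also gives the uniform bound $\|v^k\|_1^2\le2R/(k+1)$. Later analyses of the likelihood gap [6, 8, 9] lead to the same uniform order, and we know of no better one. The analysis in [10] bounds the smallest step so far. In the present setting, (1) and (2) show that the smallest squared step between iterations $\lfloor k/2\rfloor$ and $k$ is at most $8R/k^2$.

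This leaves open how far the image can still move in a single late iteration. The same question for averaged nonexpansive maps is the problem of the rate of asymptotic regularity [11]. Let $S(B,R,k)$ be the supremum of $\|v^k\|_1^2$ over problems with $B$ pixels, any number of tubes, and $\mathcal D(\widehat\lambda,\lambda^0)\le R$ for some maximizer. We prove that, for $B\ge2$, $R\ge1$, and $N=k/R\ge3$,

$$c\,\sigma(B,N)\le S(B,R,k)\le C\,\sigma(B,N),\qquad\sigma(B,N)=\frac{N^{-1-1/(2B-3)}}{\min(B,\log N)^2}.\tag{3}$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The other two sequences in [7] have worst-case order exactly $1/N$. So exactly one of the three $o(k^{-1})$ statements is uniform over problems with a given $R$.

Sections II and III prove the upper bound, and Sections IV and V the lower bound. Section VI treats the uniform initial estimate, for which the exponent is determined only up to a shift of one pixel. The examples are badly scaled by design and are not models of a physical scanner.

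Two elementary remarks are used below. First, $S$ is nonincreasing in $k$, because (2) lets us restart from a later iterate. It is nondecreasing in $B$, because a pixel can be split into identical copies with equal shares. Second, for fixed $A\ge e^2$,

$$\sigma(B,N)=\frac1{B^2N^{1+1/(2B-3)}}\ \text{ if }N^{1/(2B-3)}\ge A,\qquad\sigma(B,N)\asymp\frac1{N\log^2N}\ \text{ otherwise},\tag{4}$$

where the implied constants depend only on $A$.

## II. Step Recursion

Define the relative step and its energy by

$$u_b^k=\frac{v_b^k}{\max(\lambda_b^k,\lambda_b^{k+1})}\in[-1,1],\qquad Q_k=\sum_bv_b^ku_b^k.$$

Taylor's theorem gives $s\log(s/t)-s+t\ge(s-t)^2/(2\max(s,t))$. Therefore, for either choice $\lambda\in\{\lambda^k,\lambda^{k+1}\}$,

$$\sum_b\lambda_b(u_b^k)^2\le Q_k\le2\mathcal D(\lambda^{k+1},\lambda^k)\le2\Delta_k,\qquad\sum_b|v_b^k-\lambda_bu_b^k|\le Q_k.\tag{5}$$

Let $E$ denote expectation under $\pi_{bd}=\lambda_b^kp_{bd}n_d^*/\lambda_d^{*k}$, whose marginals are $\lambda^{k+1}$ and $n^*$. For a function $f$ of the pixel, put

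$$K_kf=E\big[E[f\mid d]\mid b\big].$$

The matrix $K_k$ is stochastic. On $L^2(\lambda^{k+1})$ it is self-adjoint, with $0\preceq K_k\preceq I$. Throughout, $\Psi(t)=t-1-\log t\ge0$.

The next result says that the steps obey a linear recursion, with an error controlled by the likelihood gain. It rests on a pointwise form of the decomposition of $\Delta_k$ into two Kullback functions in the proof of [7, Proposition 1].

**Proposition 1** *For every $k\ge0$,*

$$\sum_b\lambda_b^{k+1}\big|u_b^{k+1}-((I-K_k)u^k)_b\big|\le6\Delta_k+2\Delta_{k+1}.$$

*Proof:* Put $g=g^k$, $\xi=1-1/g$, and $h_d=\lambda_d^{*k+1}/\lambda_d^{*k}$. Direct substitution gives

$$h=E[g\mid d],\qquad g^{k+1}=E[g/h\mid b],\qquad E\xi=0,\qquad E\log h=\Delta_k.$$

The nonnegative function $\psi=\Psi(1/g)+\Psi(g/h)$ satisfies

$$g/h-1=\xi+\psi-\log h.$$

The left side has conditional mean zero given $d$. Thus $\log h=E[\xi+\psi\mid d]$ and $E\psi=\Delta_k$. Conditioning on $b$ now yields

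$$g^{k+1}-1=(I-K_k)\xi+E\big[\psi-E[\psi\mid d]\mid b\big].$$

In $L^1(\lambda^{k+1})$ the last term has norm at most $2\Delta_k$, and $I-K_k$ has norm at most 2. By (5), $\xi-u^k$ has norm at most $2\Delta_k$, and $g^{k+1}-1-u^{k+1}$ has norm at most $2\Delta_{k+1}$. Adding these errors proves the claim. $\square$

## III. Upper Bounds

In this section $\mathcal D(\widehat\lambda,\lambda^0)\le R$, $R\ge1$, and $N=k/R\ge3$. By (2) and (5),

$$\sum_{j\ge\lfloor k/2\rfloor}Q_j\le2\sum_{j\ge\lfloor k/2\rfloor}\Delta_j\le\frac4N.\tag{6}$$

The first bound uses the function

$$\phi(t)=t^2\big(\log^2|t|-3\log|t|+\tfrac72\big),\qquad\phi(0)=0.$$

It is even and continuously differentiable. It is convex because $\phi''(t)=2\log^2|t|$ for $t\ne0$.

**Proposition 2** *Every real random variable $X$ with finitely many values satisfies $E\phi(X-EX)\le E\phi(X)+C\,EX^2$.*

*Proof:* We may write $X=\rho Y$ with $\rho>0$ and $EY^2=1$. Put $\bar y=EY\in[-1,1]$, $\Lambda=\log\rho$, and $\chi(y)=y^2(2\log|y|-3)$. Then

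$$\phi(\rho y)=\rho^2\big[\Lambda^2y^2+\Lambda\chi(y)+\phi(y)\big].$$

Since $|\chi'(y)|+|\phi'(y)|\le C(1+y^2)$, replacing $Y$ by $Y-\bar y$ changes $E\chi(Y)$ and $E\phi(Y)$ by at most $C|\bar y|$. It lowers $EY^2$ by $\bar y^2$. Hence

$$E\phi(X-EX)-E\phi(X)\le\rho^2\big[-(\Lambda\bar y)^2+C|\Lambda\bar y|+C\big]\le C\rho^2.\qquad\square$$

**Proposition 3** *For any number of pixels, $\|v^k\|_1^2\le C/(N\log^2N)$.*

*Proof:* Let $\Phi_j=\sum_b\lambda_b^j\phi(u_b^j)$, and take expectations at iteration $j$. Jensen's inequality, followed by Proposition 2 conditionally on $d$, gives

$$E\phi\big((I-K_j)u^j\big)\le E\phi\big(u^j-E[u^j\mid d]\big)\le E\phi(u^j)+CQ_j.$$

The function $\phi$ is Lipschitz on $[-2,2]$. Therefore $E\phi(u^j)-\Phi_j=\sum_bv_b^j\phi(u_b^j)\le CQ_j$, and Proposition 1 yields

$$\Phi_{j+1}\le\Phi_j+C(\Delta_j+\Delta_{j+1}).$$

By (6), some $j\in[\lfloor k/2\rfloor,k]$ has $Q_j\le8/(Nk)\le8/N^2$. For this $j$ we have $\Phi_j\le C\sqrt{Q_j}\le C/N$. Summing from $j$ and using (6) gives $\Phi_k\le C/N$.

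Put $t=\sum_b\lambda_b^k|u_b^k|$, so that $t\le\sqrt{Q_k}\le2/\sqrt N$. If $t>0$, convexity gives

$$\Phi_k\ge\phi(t)\ge t^2\big(\log(1/t)+\tfrac32\big)^2\ge\tfrac14t^2\log^2N.$$

Finally, $\|v^k\|_1\le t+4/N$ by (5) and (6). $\square$

When there are few pixels, their sizes must leave large gaps between 1 and $1/N$, and $K_j$ couples weakly across such gaps. We exploit this with a discrete version of the IMS localization formula [12]. The resulting dependence on dimension is akin to polynomial growth bounds for matrix products (cf. [13]).

**Proposition 4** *There is an absolute constant $A\ge e^2$ such that $q:=N^{1/(2B-3)}\ge A$ implies $\|v^k\|_1^2\le C/(NB^2q)$.*

*Proof:* Put $T=B^2q$, and note that $T\le4N$. Number the pixels so that $\lambda_1^k\ge\dots\ge\lambda_B^k$, and let $M=1-\lambda_1^k$. Since $\sum_bv_b^k=0$, (5) and (6) give

$$\|v^k\|_1\le2F+8/N,\qquad F=\sum_{b\ge2}\lambda_b^k|u_b^k|.$$

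It suffices to prove $F^2\le C/(NT)$. If $MT<64$, this follows from $F^2\le MQ_k$. Otherwise set

$$w=\lfloor MT/64\rfloor,\qquad\theta=16w/N,\qquad\bar\lambda_b=\max(\lambda_b^k,\theta).$$

Then $1\le w\le k/2$ and $\theta\le MT/(4N)\le M$.

We have $\sum_b\big(\sqrt{\lambda_b^{j+1}}-\sqrt{\lambda_b^j}\big)^2\le Q_j$. By (6) and Cauchy–Schwarz, each $\sqrt{\lambda_b^j}$ varies by at most $\sqrt{4w/N}=\sqrt\theta/2$ over $k-w\le j\le k$. In this window, therefore,

$$\lambda_b^j\le\tfrac94\bar\lambda_b\ \text{ for all }b,\qquad\lambda_b^j\ge\tfrac14\bar\lambda_b\ \text{ if }\lambda_b^k\ge\theta.\tag{7}$$

*Weights.* We construct $1=\omega_1=\omega_2\ge\dots\ge\omega_B\ge0$ such that $\omega_b=0$ whenever $\lambda_b^k<\theta$, and

$$(\omega_b-\omega_{b'})^2\sqrt{\bar\lambda_{b'}/\bar\lambda_b}\le\frac CT(b'-b)^22^{-(b'-b)}\qquad(b<b').\tag{8}$$

If $\lambda_B^k\ge\theta$, take $\omega\equiv1$. This covers $B=2$, since then $\lambda_B^k=M$. Otherwise $B\ge3$, $\bar\lambda_B=\theta$, and

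$$\bar\lambda_2/\bar\lambda_B\ge M/(B\theta)\ge4q^{2(B-2)}/B^3.$$

For $2\le b\le B$ and $2\le i<B$, define

$$t_b=-\tfrac12\log\bar\lambda_b-b\log2,\qquad l_i=\Big(\min_{b>i}t_b-\max_{2\le b\le i}t_b\Big)_+,\qquad\rho_i=e^{l_i/2}-1.$$

The sequence $(t_b)$ falls by at most $\log2$ at each step, so the levels that it crosses downward have total measure at most $(B-2)\log2$. Almost every other level in $(t_2,t_B)$ is crossed exactly once, and so lies in one of the intervals measured by the $l_i$. Thus

$$\sum_il_i\ge t_B-t_2-(B-2)\log2\ge(B-2)(\log q-C).$$

For $A$ large, convexity gives $\sum_i\rho_i\ge(B-2)(c\sqrt q-1)\ge c\sqrt T$. Set

$$\omega_b=\sum_{i\ge\max(b,2)}\rho_i\Big/\sum_i\rho_i.$$

If $\lambda_b^k<\theta$, then $t_{i+1}<t_i$ for every $i$ in the numerator, so $\omega_b=0$. For $2\le b\le i<b'$ we have

$$\rho_i^2\le e^{t_{b'}-t_b}=2^{-(b'-b)}\sqrt{\bar\lambda_b/\bar\lambda_{b'}}.$$

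This proves (8) for $b\ge2$. The case $b=1$ follows from $b=2$.

*One iteration.* Fix $k-w\le j<k$ and work in $L^2(\lambda^{j+1})$. Write $K=K_j$, $u=u^j$, $\Omega=\operatorname{diag}(\omega)$, and $J=\Omega K-K\Omega$. In the orthonormal coordinate basis, $K$ has symmetric entries

$$0\le\kappa_{bb'}=K_{b'b}\sqrt{\lambda_{b'}^{j+1}/\lambda_b^{j+1}}.$$

If $b<b'$ and $\omega_b\ne\omega_{b'}$, then $\lambda_b^k\ge\theta$, so (7) gives $\kappa_{bb'}\le3\sqrt{\bar\lambda_{b'}/\bar\lambda_b}\le3$. The entries of $J$ and $\Omega J-J\Omega$ are $\kappa_{bb'}(\omega_b-\omega_{b'})$ and $\kappa_{bb'}(\omega_b-\omega_{b'})^2$. Summing absolute values along rows and columns with (8) gives

$$\|J\|^2\le C/T,\qquad\|\Omega J-J\Omega\|\le C/T.$$

Let $f=\Omega u$, so that $\Omega(I-K)u=f-Kf-Ju$. Using $\|Kf\|^2\le\langle f,Kf\rangle$ and the antisymmetry of $J$,

$$\begin{aligned}\|\Omega(I-K)u\|^2&\le\|f\|^2-2\langle f,Ju\rangle+2\|Ju\|^2\\&=\|f\|^2-\langle u,(\Omega J-J\Omega)u\rangle+2\|Ju\|^2\\&\le\|f\|^2+CQ_j/T.\end{aligned}$$

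Put $W_j=\|\Omega u^j\|_{L^2(\lambda^j)}$. On the support of $\omega$, both $\lambda^j$ and $\lambda^{j+1}$ are at least $\theta/4$. The triangle inequality therefore gives

$$\|f\|\le W_j+\sqrt{Q_j}\max_{\omega_b>0}|u_b|\le W_j+2Q_j/\sqrt\theta.$$

For the same reason, $\|\Omega y\|\le2\theta^{-1/2}\|y\|_{L^1(\lambda^{j+1})}$ for every vector $y$. Applying this to the error in Proposition 1, we obtain

$$W_{j+1}\le\sqrt{W_j^2+CQ_j/T}+C(\Delta_j+\Delta_{j+1})/\sqrt\theta.\tag{9}$$

*Summation.* By (6), some $j\in[k-w,k)$ has $W_j^2\le Q_j\le4/(Nw)$. For $s\ge0$, the map $t\mapsto\sqrt{t^2+s}$ is increasing and 1-Lipschitz on $[0,\infty)$. Iterating (9) from this $j$ thus gives

$$W_k\le\sqrt{\frac4{Nw}+\frac C{NT}}+\frac C{N\sqrt\theta}\le\frac C{\sqrt{Nw}}.$$

Since $\lambda_b^k\le\sqrt{\bar\lambda_b/\bar\lambda_2}$, (8) also gives $\sum_b\lambda_b^k(1-\omega_b)^2\le C/T$. By Cauchy–Schwarz and $w\ge MT/128$,

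$$F\le\sqrt M\,W_k+\sqrt{CQ_k/T}\le C/\sqrt{NT}.\qquad\square$$

**Corollary 1** *The upper bound in (3) holds for arbitrary data.*

*Proof:* Combine Propositions 3 and 4 with (4). $\square$

## IV. Pixel Chains

The examples act as levers. Neighboring pixels share a tube, and fitting these tubes forces all pixels to move together. The smallest pixel stays almost empty for a long time. When it finally fills, the largest pixels must move by a much greater amount.

Let $B\ge2$, $0<a\le1/100$, and $q\ge1/a$. Put

$$m_b=aq^{-2(b-2)}\ \ (2\le b\le B),\qquad m_1=1-\sum_{b\ge2}m_b,\qquad\mu=m_B,$$

$$\varepsilon=\frac{a\mu}{Bq}=\frac{a^2}{Bq^{2B-3}},\qquad\delta=\sqrt{(B-1)a\mu}\le a,\qquad\tau=\frac{\delta^2}\varepsilon=B(B-1)q.\tag{10}$$

Define

$$f_0=\delta/\tau,\qquad f_1=\delta,\qquad f_d=\mu q^{B-1-d}\ \ (2\le d<B),\qquad f_B=0,$$

and set $z_b=f_{b-1}+f_b$ and $\zeta_b=(-1)^{B-b}z_b$. The *chain* has pixels $1,\dots,B$ and tubes $0,\dots,B-1$. Its matrix is $p_{bd}=f_d/z_b$ for $d\in\{b-1,b\}$ and zero otherwise. Its data are $n^*=m^*$, so $m$ is a maximizer. Note that

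$$\zeta_B=\mu,\qquad\zeta_d^*=0\ \ (d\ge1),\qquad\sum_b\zeta_b=\zeta_0^*=\pm f_0.$$

**Proposition 5** *With $r_d=n_d^*/f_d^2$:*

1. *$z_b\le3am_b$ for $b<B$, and $\sum_bz_b^2/m_b\le9\delta^2/a$;*
2. *$f_d\le3an_d^*$ and $n_d^*\ge\varepsilon/(2a^2)$ for every tube;*
3. *$\varepsilon r_0=1+O(a)$ and $\varepsilon\sum_{d\ge1}r_d\le3a$.*

*Proof:* We have $m_1\ge1-2a$ and $\delta\le z_1,z_2\le2\delta$, where $\delta=a\sqrt{B-1}\,q^{-(B-2)}$. For $b\ge2$ we have $m_b=\mu q^{2(B-b)}$ and $z_b\ge\mu q^{B-b}$. For $b\ge3$ we also have $z_b\le2\mu q^{B-b}$. These estimates give 1.

Each tube sees a pixel $b<B$, so $n_d^*\ge f_dm_b/z_b\ge f_d/(3a)$. Moreover, $n_0^*=m_1/(\tau+1)\ge\varepsilon/(2\delta^2)$, and $n_d^*\ge m_{d+1}/2\ge\mu/2\ge\varepsilon/a^2$ for $d\ge1$. This gives 2.

Finally, $\varepsilon r_0=m_1/(1+1/\tau)$. For $d\ge1$,

$$r_d=(m_d/z_d+m_{d+1}/z_{d+1})/f_d.$$

Hence $r_1\le\delta^{-2}$ and $r_d\le2q/\mu$ for $d\ge2$, which gives 3. $\square$

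For a positive vector $x$, not necessarily normalized, define coordinates $y$ and a misfit $G$ by

$$x_b=m_b-\zeta_by_b,\qquad G(x)=\sum_dn_d^*\Psi(x_d^*/n_d^*).$$

Thus $y=0$ at the maximizer, and $y_B$ is close to 1 when pixel $B$ is almost empty. Below, $o(1)$ refers to $a\to0$. It is uniform in $B$, $q$, and the vectors considered, with the parameters $H$, $L$, and $\eta$ introduced below held fixed.

**Proposition 6** *Fix $H\ge1$. If $a$ is small enough and $G(x)\le H\varepsilon$, then*

$$\sum_d\frac{(n_d^*-x_d^*)^2}{x_d^*}\le3G(x),\qquad y_1^2\le\frac{3G(x)}\varepsilon,\qquad\max_{b\ge1}|y_b-y_1|=o(1),$$

$$\sum_b\zeta_b(g_b(x)-1)=(1+o(1))\varepsilon y_1,\qquad\sum_b\zeta_b\log g_b(x)=(y_1+o(1))\varepsilon.$$

*Proof:* By Proposition 5, $\Psi(x_d^*/n_d^*)\le2Ha^2$, so $x_d^*/n_d^*=1+o(1)$. With $y_0=0$ we have $|x_d^*-n_d^*|=f_d|y_{d+1}-y_d|$. Hence

$$\sum_d\frac{(y_{d+1}-y_d)^2}{r_d}=\sum_d\frac{(n_d^*-x_d^*)^2}{n_d^*}=(2+o(1))G(x).$$

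The first three claims follow from part 3 of Proposition 5 and Cauchy–Schwarz. Next,

$$\sum_b\zeta_b(g_b(x)-1)=\zeta_0^*\Big(\frac{n_0^*}{x_0^*}-1\Big)=\frac{f_0^2y_1}{x_0^*}=(1+o(1))\varepsilon y_1.$$

For the last claim, use $\log g=g-1-\Psi(g)$. Jensen's inequality and part 2 of Proposition 5 give

$$\sum_bz_b\Psi(g_b(x))\le2\sum_df_d\Psi(n_d^*/x_d^*)\le CaG(x)=o(\varepsilon).\qquad\square$$

For Section VI we also need an *extended chain*. Given $L\ge1$ and $a$ small, put

$$\alpha=L^2\varepsilon,\qquad\nu=m+L\zeta>0,\qquad\beta=\frac{1-\alpha}{\sum_b\nu_b}=1+o(1).$$

Add a pixel 0 with $p_{0d}=\beta\nu_d^*$, and send its remaining probability $\alpha$ to a new tube without counts. The data remain consistent, with maximizer $m$ and $m_0=0$.

For a run of the algorithm, write $s_k=\lambda_0^k$ and $x_b^k=\lambda_b^k+\beta s_k\nu_b$ for $b\ge1$. Let $y^k$ be the coordinates of $x^k$. For the plain chain we use the same notation with $s_k=0$. In both cases $x^{*k}=\lambda^{*k}$ on the tubes with counts, and

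$$\Gamma_k=G(x^k)+\alpha s_k,\qquad\lambda_B^k/\mu=1-y_B^k-(1+L)\beta s_k.\tag{11}$$

Progress is measured by $Z_k=\sum_{b\ge1}\zeta_b\log(\lambda_b^k/m_b)$. Proposition 6 gives

$$Z_{k+1}-Z_k=(y_1^k+o(1))\varepsilon\qquad\text{if }G(x^k)\le H\varepsilon.\tag{12}$$

If $\mathcal D(m,\lambda^0)\le R$, then (2) and $(\log t)_+\le t$ give $\sum_bm_b|\log(\lambda_b^k/m_b)|\le R+2$. By Proposition 5,

$$\big|Z_k-\mu\log(\lambda_B^k/\mu)\big|\le3a(R+2)\qquad\text{for all }k.\tag{13}$$

**Proposition 7** *Fix $H,L\ge1$, and let $a$ be small enough. Suppose that $y_1^k>3/4$ and that, for all $i\ge k$,*

$$G(x^i)\le H\varepsilon,\qquad(1+L)\beta s_i\le\tfrac1{10},\qquad|s_{i+1}-s_i|\le H\varepsilon.$$

*Then $\|v^i\|_1^2\ge c\varepsilon/\tau$ for some $i\ge k$, where $c$ depends only on $H$ and $a$.*

*Proof:* Here $C$ may depend on $H$. For $i\ge k$ and $b\ge1$,

$$\lambda_b^i=(1-\beta s_i)(m_b-\zeta_b\tilde y_b^i),\qquad\tilde y_b^i=\frac{y_b^i+L\beta s_i}{1-\beta s_i},$$

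and $|\tilde y_b^i|\le C$ by Proposition 6. Put

$$\tilde Z_i=Z_i-\zeta_0^*\log(1-\beta s_i)=\sum_b\zeta_b\log(1-\zeta_b\tilde y_b^i/m_b).$$

Since $|\zeta_0^*|\le a$, (12) also holds for $\tilde Z$. Each term with $b<B$ is at most $Cz_b^2/m_b$ in absolute value. The last term is $\mu\log(1-\tilde y_B^i)\le C\mu=Cz_B^2/m_B$. Hence $\tilde Z_i\le C\delta^2/a$.

Because $\Gamma_i\to0$, we have $y_1^i\to0$. Let $j>k$ be the first index after $k$ with $y_1^j\le3/4$, and let $j'\ge j$ be the first with $y_1^{j'}\le1/2$. By (11) and Proposition 6, $1-\tilde y_B^j\ge\lambda_B^j/\mu\ge1/10$. Thus $\tilde Z_j\ge-C\delta^2/a$.

From $j$ to $j'$ each increment of $\tilde Z$ is at least $\varepsilon/3$, so $j'-j\le C\tau/a$. Meanwhile $y_1$ falls by at least $1/4$ from $j-1$ to $j'$. Since $\beta\nu_1\le1$, some $i\ge j-1\ge k$ has

$$\|v^i\|_1\ge|x_1^{i+1}-x_1^i|\ge\frac{z_1}{4(j'-j+1)}\ge\frac{a\delta}{C\tau}.$$

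Squaring and using $\delta^2=\varepsilon\tau$ completes the proof. $\square$

## V. Lower Bounds

**Proposition 8** *The lower bound in (3) holds, even if the data are required to be consistent.*

*Proof:* Suppose first that a plain chain has $\varepsilon=1/(8N)$, with $a$ a sufficiently small absolute constant. Let $x$ have coordinates $y_b=1-e^{-R/(2\mu)}$ for all $b\ge1$. Then $x>0$, and only tube 0 is misfitted. By Proposition 5,

$$G(x)\le\varepsilon,\qquad\sum_bm_b\Psi(x_b/m_b)\le R/2+o(1)\le R.$$

Start from $\lambda^0=x/X$, where $X=\sum_bx_b=1+o(1)$. Normalization lowers both left sides by $\Psi(X)$. Therefore $\Gamma_0\le\varepsilon$ and $\mathcal D(m,\lambda^0)\le R$.

Proposition 6 now applies to every iterate with $H=1$, so (12) gives $Z_k-Z_0\le2k\varepsilon=R/4$. Initially $\mu\log(\lambda_B^0/\mu)=-R/2+o(1)$. By (13), $\mu\log(\lambda_B^k/\mu)\le-1/5$. Since $\mu\le a$, it follows that $\lambda_B^k/\mu=o(1)$ and $y_1^k=1-o(1)$.

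Proposition 7 gives $i\ge k$ with $\|v^i\|_1^2\ge c\varepsilon/\tau$. Restarting from $\lambda^{i-k}$ shows that

$$S(B,R,k)\ge c/(NB^2q).$$

Now fix $a$ and put $A=a^{-3}$. By (10), $\varepsilon=1/(8N)$ means $q=(8a^2N/B)^{1/(2B-3)}$. This value lies between $4a^2N^{1/(2B-3)}$ and $N^{1/(2B-3)}$. If $N^{1/(2B-3)}\ge A$, then $q\ge1/a$ is admissible, and (4) gives the claim.

If instead $N^{1/(2B-3)}<A\le N$, take the largest $B'\ge2$ with $N^{1/(2B'-3)}\ge A$. Then $B'<B$, $B'\le\log N$, and $N^{1/(2B'-3)}\le A^3$. Hence

$$S(B,R,k)\ge S(B',R,k)\ge c/(N\log^2N),$$

which suffices by (4). Finally, if $3\le N<A$, then $S(B,R,k)\ge S(2,R,\lceil AR\rceil)\ge c$. $\square$

Neither of the other two sequences in [7] admits a similar improvement.

**Proposition 9** *Over the problems defining $S(B,R,k)$, with $B\ge2$, $R\ge1$, and $N\ge3$, the suprema of $\Gamma_k$ and $\mathcal D(\lambda^{k+1},\lambda^k)$ both lie between $1/(128N)$ and $1/N$.*

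*Proof:* By (1) and (2), $\mathcal D(\lambda^{k+1},\lambda^k)\le\Gamma_k\le1/N$. For the lower bound, splitting pixels reduces the claim to $B=2$. Let $\mu=1/N$, $p_{11}=1-\mu$, $p_{12}=\mu$, and $p_{22}=1$. Take the consistent data generated by $\widehat\lambda=(1-\mu,\mu)$. Each iteration divides $\mu/\lambda_2-1$ by $2-\mu$, so

$$\lambda_2^j=\frac\mu{1+(2-\mu)^{k-j}}$$

defines a run. It has $\mathcal D(\widehat\lambda,\lambda^0)\le\mu\log(1+2^k)\le R$. Also $\lambda_2^k=\mu/2$ and $5\mu/8\le\lambda_2^{k+1}\le\mu$. By (5), $\mathcal D(\lambda^{k+1},\lambda^k)\ge Q_k/2\ge\mu/128$. $\square$

## VI. Uniform Initial Estimate

Proposition 8 starts with an exponentially small pixel. In the extended chain the algorithm produces such a pixel by itself. Pixel 0 suppresses pixel $B$ and then slowly disappears, and pixel $B$ needs a long time to recover. This is an instance of delayed loss of stability (cf. [14]).

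**Proposition 10** *Let $0<\eta\le1/2$. There are $L,a,c>0$, depending only on $\eta$, with the following property. For every extended chain with $B\ge2$ and $q\ge1/a$, and every initial estimate with $\lambda_b^0\ge\eta2^{-b}$ for $0\le b\le B$, some $i\ge c/\varepsilon$ has $\|v^i\|_1^2\ge c\varepsilon/\tau$.*

*Proof:* We choose $L$ to be a large perfect square, and then $a$ small. Since $\sum_bbm_b\le2$, we have $\mathcal D(m,\lambda^0)\le R:=\log(4/\eta)$. Put

$$H=(2+9R)L^2,\qquad k_0=\lceil1/\alpha\rceil,\qquad k_1=(1+\sqrt L)k_0.$$

For $k\ge k_0$, (2) and (11) give $G(x^k)\le\Gamma_k\le R\alpha\le H\varepsilon$, so Proposition 6 applies.

We first bound $s_k$ from both sides. The vector $\nu$ misfits only tube 0, and $G(\nu)=(\frac12+o(1))\alpha$. For every $k\ge0$, Jensen's inequality gives

$$\log g_0^k\ge\Gamma_k+\sum_dn_d^*\log\frac{\beta\nu_d^*}{n_d^*}\ge\log(1-\alpha)-G(\nu)\ge-2\alpha.$$

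Hence $s_k\ge\eta e^{-8}$ for $k\le2k_0$.

Expanding $g_0^k=\beta\sum_{b\ge1}\nu_bg_b^k$ and using $\sum_dx_d^{*k}=1-\alpha s_k$, we get

$$g_0^k-1+\alpha=\beta\Big[\alpha s_k+\sum_d\frac{(n_d^*-x_d^{*k})^2}{x_d^{*k}}+L\sum_b\zeta_b(g_b^k-1)\Big].$$

For $k\ge k_0$, Proposition 6 and (11) therefore give

$$|g_0^k-1+\alpha|\le4\Gamma_k+3\sqrt{\alpha\Gamma_k}\le\alpha/2+9\Gamma_k.$$

With (2), it follows that

$$|s_{k+1}-s_k|\le H\varepsilon,\qquad s_k\le e^{9R-\alpha(k-k_0)/2}\qquad(k\ge k_0).$$

If $L$ is large, then $(1+L)\beta s_k\le1/10$ for all $k\ge k_1$.

It remains to show that pixel $B$ is still almost empty at $k_1$. By (11), $y_B^k\le1-Ls_k$. So (12) gives $Z_{k+1}-Z_k\le(2-Ls_k)\varepsilon$ for $k\ge k_0$. For $L$ large,

$$Z_{k_1}-Z_{k_0}\le\big(2\sqrt L-\eta e^{-8}L\big)k_0\varepsilon\le-L^{-2}.$$

Also $\mu\log(\lambda_B^{k_0}/\mu)\le\mu\log(1/\mu)=o(1)$. Thus (13) gives $\mu\log(\lambda_B^{k_1}/\mu)\le-L^{-2}/2$, and so $\lambda_B^{k_1}/\mu=o(1)$. By (11) and Proposition 6, $y_1^{k_1}\ge9/10-o(1)$. Proposition 7 now applies at $k_1\ge1/(L^2\varepsilon)$. $\square$

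Let $U(B,k)$ be the supremum of $\|v^i\|_1^2$ over all $i\ge k$ and all problems with $B$ pixels and uniform $\lambda^0$.

**Corollary 2** *For $B\ge3$ and $k\ge3\log B$,*

$$c_B\,k^{-1-1/(2B-5)}\le U(B,k)\le C\,\sigma(B,k/\log B),$$

*where $c_B>0$ depends only on $B$. For $B\ge8$ and $k\ge3$, also $U(B,k)\ge c\,\sigma(\lfloor B/4\rfloor,k)$ with an absolute constant $c$. Both lower bounds hold with consistent data.*

*Proof:* The upper bound follows from Corollary 1, because $\mathcal D(\widehat\lambda,\lambda^0)\le\log B$ and $S$ is nonincreasing in $k$.

Since $U$ is also nonincreasing in $k$, it suffices to prove the lower bounds for large $k$. For the first, extend a chain of $B-1$ pixels and apply Proposition 10 with $\eta=1/B$. Choose $q$ so that $\varepsilon=c/k$, with $c$ from that proposition. By (10), $\tau$ has order $k^{1/(2B-5)}$.

For the second, extend a chain of $B'$ pixels, where $2\le B'\le\lfloor B/4\rfloor$. Split pixel $b$ into at least $\lceil2^{-b}B/4\rceil$ copies, using $B$ copies in all. This is possible because the required number is at most $B/2+B'+1\le B$. The uniform estimate on the copies corresponds to an initial estimate allowed by Proposition 10 with $\eta=1/4$. Taking $\varepsilon=c/k$ gives $U(B,k)\ge c\,\sigma(B',k)$ whenever $k^{1/(2B'-3)}$ exceeds a suitable absolute constant. Choose the largest such $B'\le\lfloor B/4\rfloor$ and use (4), as in Proposition 8. $\square$

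In particular, four pixels and a uniform initial estimate can produce a step of length $ck^{-2/3}$ at or after iteration $k$. With $B\ge\max(8,\log k)$ pixels, the length can be $c/(\sqrt k\log k)$. For fixed $B$ and the uniform initial estimate, we have not closed the gap between the denominators $2B-5$ and $2B-3$.
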